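# Stochastic Contextual Preference Bandits without a Preference Model: Efficient Inference in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual preference bandits in which users need not follow any choice model, and items are scored by the best linear Plackett–Luce fit $\theta^*\in\mathbb R^d$. Optimal algorithms for the well-specified problem depend on estimating each fixed score difference at rate $n^{-1/2}$, with no dimension factor. Without a correct model, this rate was known for $n\gg d^2$ by maximum likelihood and for $n\gg d^{3/2}$ by the jackknife. We obtain it, with asymptotic normality and the classical sandwich variance, for $n\gg D\log^4 n$. Here $D$ bounds the leverage of one observation and is $O(d)$ for balanced designs. The theorem covers a general class of misspecified, analytic, strongly monotone estimating equations with bounded indices. The estimator is a gradient method with random *complex* sample weights, and it runs in time $O(nd^2)$. For estimating functions with $\alpha$ derivatives, we show that the threshold becomes $D^{\alpha/(\alpha-1)}$, which is tight up to logarithms. As a consequence, the model-free bandit problem has regret $\tilde O(D^{1/3}T^{2/3})$ at every horizon, for each fixed subset size. We give a matching lower bound that holds for all subset sizes.

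## 1 Introduction

In a contextual bandit, a learner repeatedly receives candidate actions described by features and tries to pick the best one. Feedback from people is often a choice among a few displayed items. Saha [1] gave a basic model of this situation. In each round $K$ items are drawn at random, the learner displays $q$ of them, and the winner follows a Plackett–Luce (PL) law with linear scores. After an initial exploration phase, the optimal regret is $\tilde\Theta(\sqrt{dT})$.

Real choices seldom follow that law. A streaming service, for example, pools viewers with different tastes, and the pooled preferences can be nonlinear in the features or even cyclic. The service fits a linear PL model anyway and ranks by the fitted scores. What it is learning is the parameter $\theta^*$ of the best PL approximation.

The rate $\sqrt{dT}$ in [1] rests on one statistical fact (Lemma 4 there). A fixed score difference can be estimated without the factor $\sqrt d$ that a confidence ellipsoid would cost. That lemma assumes a correct model and uses at least order $d^3$ initial comparisons. Part of this cost is inherent to maximum likelihood, whose bias can be of order $d/n$ and so exceed the noise $n^{-1/2}$ until $n\approx d^2$. This is the *quadratic barrier* of high-dimensional statistics [2, 3].

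We show that both the model assumption and the barrier can be removed. Let $D$ be the leverage bound of Sec. 2. Our contributions are as follows.

1. **Efficient inference in nearly linear dimension (Thm. 3).** We estimate any linear or analytic functional of $\theta^*$. The error equals the classical influence-function average plus a remainder $\tilde O(\sqrt D/n)$. This holds for a general class of Z-estimation problems, with no sparsity and no knowledge of the design distribution.

2. **A dimension-free plug-in lemma (Lem. 1).** A Lipschitz function of an ordinary mean of $m$ vectors can be off by $\sqrt{d/m}$. With suitable complex weights, every locally holomorphic Lipschitz function is off by only $\tilde O(m^{-1/2})$.

3. **The threshold at every smoothness (Thms. 5 and 6).** With $\alpha\ge2$ derivatives, root-$n$ estimation needs $n\approx D^{\alpha/(\alpha-1)}$, up to logarithms. The known exponents $2$ and $3/2$ are the cases $\alpha=2$ and $\alpha=3$.

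4. **Model-free regret (Thms. 7 and 8).** For fixed $q$ and $K\ge d$, the minimax regret over designs with $D=O(d)$ is $\tilde\Theta(d^{1/3}T^{2/3})$ for all $T\ge d$. Larger subsets cannot improve it.

**Related Works.** For correctly specified models, directional confidence bounds were developed by Li et al. [4] and Jun et al. [5], and they require at least order $d^2$ samples. Mason et al. [6] attribute this to bias and conjecture that bias correction could bring it to $d^{4/3}$. Bae and Lee [7] remove context diversity assumptions from logistic bandits. Sur and Candès [8] treat $n\asymp d$ for a correct logistic model with Gaussian design.

The closest result is that of Lin, Su, Mou, Ding and Wainwright [3]. For possibly misspecified Z-estimators, they show that the jackknife has remainder $\tilde O(\sqrt d/n+(d/n)^{3/2})$. To our knowledge, the resulting condition $n\gg d^{3/2}$ was the best available for misspecified logistic or PL regression. Thm. 3 removes the second term. The two sets of assumptions are not nested. Theirs allow unbounded data and general estimating functions. They also require sub-exponential tails in every direction, which indicator features lack and which we do not need.

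Higher-order corrections reach nearly linear dimension when the target is a smooth function of a mean vector or matrix, as in least squares [9, 10, 11]. A misspecified PL fit depends on the whole unknown design distribution, so it is not a function of a few fixed moments.

Complex randomization for removing bias goes back to Stefanski [12], who treats entire functions of a normal mean with known variance. Our weights need no knowledge of the noise law. We also use Lindeberg replacement and cross-fitted one-step correction [13], both standard. Rates of order $T^{2/3}$ are familiar from Borda regret [14, 15], and our regret lower bound adapts the idea of [14] that only costly comparisons are informative.

## 2 Preliminaries and Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|u\|_A^2=u^*Au$ with $u^*$ the conjugate transpose. The symbol $\top$ denotes transposition without conjugation. Scalar functions act on vectors coordinatewise, and a prime on a function denotes its Jacobian.

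### 2.1 Problem Setup

In round $t$, the learner receives a list $\mathcal S_t$ of $K$ items drawn independently from an unknown law $\mathcal P_{\mathcal D}$ on $\mathcal D\subset\mathbb R^d$. It plays a $q$-tuple $X_t$ of these items, with repeats allowed and $2\le q\le K$.

**Feedback Model.** The winning position $o_t\in[q]$ is drawn from $P(\cdot\mid X_t)$. The choice rule $P$ is fixed, unknown and arbitrary.

**Fitted scores.** Let $X=(x_1,\dots,x_q)$ consist of independent draws from $\mathcal P_{\mathcal D}$, and let $o\sim P(\cdot\mid X)$. Define
$$\theta^*=\arg\min_\theta\ \mathbb E\Big[\log\sum_{j\le q}e^{x_j^\top\theta}-x_o^\top\theta\Big],\qquad B=\mathbb E(x_1-x_2)(x_1-x_2)^\top .$$
We assume that $B\succ0$ and that the minimizer exists. We also assume, for known $b$ and $D$, that
$$|(x-y)^\top\theta^*|\le b,\qquad \|x-y\|_{B^{-1}}^2\le D\qquad\text{for all }x,y\in\mathcal D .$$
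Under the normalization of [1], one can take $b=2$ and $D=4/\lambda_{\min}(B)$.

**Objective: Regret Minimization.** The regret is
$$R_T=\sum_{t\le T}\Big(\max_{x\in\mathcal S_t}x^\top\theta^*-\frac1q\sum_{x\in X_t}x^\top\theta^*\Big).$$

**Remark 1 (Meaning of the fitted scores).** If $P$ is a linear PL model, then $\theta^*$ is its parameter and $R_T$ is the regret of [1]. Now take $q=2$, affinely independent items, and any order-independent preferences, cyclic or not. The first-order condition says that the fit reproduces each item's win rate against a random opponent. Hence $\theta^*$ ranks the items by Borda score.

### 2.2 The Estimation Problem

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. Each observation determines a matrix $Z\in\mathbb R^{k\times d}$ and a known map $\psi_\xi:Q\to\mathbb R^k$, where $Q=[-b-1,b+1]^k$. Put
$$h_\xi(\theta)=Z^\top\psi_\xi(Z\theta),\qquad \Sigma=\mathbb EZ^\top Z\succ0,\qquad J=\mathbb Eh_\xi'(\theta^*).$$
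We write $Z_i,\psi_i,h_i$ for observation $i$. The following are assumed almost surely.

- **(A1) Leverage.** $\|Z\Sigma^{-1}Z^\top\|\le D$, where $D\ge1$. This implies $d\le kD$.
- **(A2) Target.** $\|Z\theta^*\|_\infty\le b$ and $\mathbb Eh_\xi(\theta^*)=0$.
- **(A3) Monotonicity.** $u^\top\psi_\xi'(s)u\ge\kappa\|u\|^2$ for all $s\in Q$ and $u\in\mathbb R^k$, where $\kappa>0$.
- **(A4) Analyticity.** For some $r\in(0,1]$, the map $\psi_\xi$ extends holomorphically to $Q_r=\{s\in\mathbb C^k:\operatorname{dist}_\infty(s,Q)<r\}$. Its derivatives of orders $0,1,2$ have norm at most $M$ there.

Nothing is assumed about $\mathbb E[\psi_\xi(Z\theta^*)\mid Z]$, so the model may be wrong. Constants $c,C,C_0,C_1$ depend only on $(k,b,\kappa,M)$. In particular, they do not depend on $r$.

The PL fit is a special case. Take $\xi=(X,o)$ and $k=q-1$, let $Z$ have rows $x_j-x_q$, and set
$$\psi_\xi(s)_j=\frac{e^{s_j}}{1+\sum_ie^{s_i}}-\mathbf 1(o=j).$$
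Then $\Sigma=(q-1)B$. Assumptions (A1)–(A4) hold with the $D$ of Sec. 2.1, with $r=1$, and with $\kappa,M$ depending on $b,q$. Misspecified probit regression and Poisson regression with bounded responses are also covered.

Call a functional $f$ *admissible* if it is real at real points, and is holomorphic and $1$-Lipschitz for $\|\cdot\|_\Sigma$ on the complex ball $\|\theta-\theta^*\|_\Sigma<1$. The main example is $f(\theta)=x^\top\theta/\|x\|_{\Sigma^{-1}}$.

We assume that $4$ divides $n$. Fix $\delta\in(0,1/2]$ and put $\ell=\log(n/\delta)$. Our sample size condition is
$$n\ge C_0D\ell^2(\ell+r^{-2}).\tag{1}$$

## 3 Estimating the Scores: Algorithm and Analysis

### 3.1 Algorithm-1: Complex-Weighted-Descent

**Main Idea.** Let $\zeta=4e^{\mathrm i\phi}$, where $\phi$ has density $(1+\frac12\cos\phi)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\zeta=1$ and $\mathbb E\zeta^p=0$ for every integer $p\ge2$. Consequently,
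$$\mathbb EF(\zeta)=F(0)+F'(0)\tag{2}$$
for every $F$ holomorphic near the disc $|\zeta|\le4$. On average, a sample weighted by $\zeta$ therefore affects any later holomorphic computation *linearly*. Averaging a linear effect creates no bias.

We use these weights in a gradient method for the estimating equation. Its early iterates can have very large indices $Z\theta$, so we clip them with the entire function
$$\chi(s)=\int_{\mathbb R}\operatorname{clip}_{[-b-1,b+1]}(t)\,\varphi_\nu(s-t)\,dt,\qquad \nu=(4\log n)^{-1/2}.$$
Here $\varphi_\nu$ is the $N(0,\nu^2)$ density. A restoring term $s-\chi(s)$ pulls large indices back. That term is unbounded, but it is negligible at $\theta^*$, so we compute it on separate samples with ordinary weights.

> **Algorithm 1: Complex-Weighted-Descent** (input: $n/4$ samples)
>
> 1. Set $\eta=\kappa/M^2$, $\kappa_1=\kappa^2/(2M^2)$, $L=\lceil\kappa_1^{-1}\log n\rceil$ and $m=\lfloor n/(8L+4)\rfloor$.
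> 2. Form disjoint batches $A_0,A_1,A_1',\dots,A_L,A_L'$ of size $m$. Draw independent copies $\zeta_i$ of $\zeta$.
> 3. Set $V=\frac1m\sum_{i\in A_0}Z_i^\top Z_i$ and $\theta_0=0$.
> 4. For $j=1,\dots,L$, write $s_i=Z_i\theta_{j-1}$ and set
> $$\theta_j=\theta_{j-1}-\frac{V^{-1}}m\Big[\sum_{i\in A_j}Z_i^\top\big(s_i-\chi(s_i)\big)+\eta\sum_{i\in A_j'}\zeta_iZ_i^\top\psi_i\big(\chi(s_i)\big)\Big].$$
> 5. Return $\theta_L\in\mathbb C^d$.

Both of our algorithms return $0$ if some expression is undefined. Both are equivariant under linear changes of coordinates, so the analysis takes $\Sigma=I$.

**Analysis.** The first lemma is independent of the estimation problem.

**Lemma 1 (Dimension-Free Plug-In).** *There is a universal constant $C_*$ with the following property. Let $v_1,\dots,v_m$ be i.i.d. in $\mathbb C^d$, with $\|v_i\|^2\le D$ and $\mathbb Ev_iv_i^*\preceq I$. Let $\mathcal F$ be a finite family of $1$-Lipschitz maps $\mathbb C^d\to\mathbb C$ that vanish at $0$. Suppose that $D,\lambda\ge1$, that $m\ge D\lambda$, and that $d,m,|\mathcal F|\le e^\lambda$. Suppose also that every member of $\mathcal F$ is holomorphic on*
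$$U=\Big\{u:\max_{F\in\mathcal F}|F(u)|<C_*\sqrt{\lambda/m}\Big\}.$$
*Then, with independent weights $\zeta_i$, the vector $\frac1m\sum_i\zeta_iv_i-\mathbb Ev_1$ lies in $U$ with probability at least $1-3e^{-2\lambda}$.*

Holomorphy is required only on the set in which the lemma concludes that the error lies. This is what allows us to apply it to a whole gradient trajectory.

**Lemma 2 (Accuracy of Alg. 1).** *Assume (A1)–(A4), (1) and $\Sigma=I$. Put $\epsilon=C_1\ell\sqrt{D/n}$. Fix a set $\mathcal Z$ of at most $2kn$ real vectors of norm at most $\sqrt D$. Fix a $1$-Lipschitz map $g:\mathbb C^d\to\mathbb C$ with $g(0)=0$ that is holomorphic on $\{u:\max_{z\in\mathcal Z}|z^\top u|<2\epsilon\}$. With probability at least $1-CLe^{-2\ell}$,*
$$\max_{z\in\mathcal Z}|z^\top(\theta_L-\theta^*)|\le\epsilon,\qquad |g(\theta_L-\theta^*)|\le\epsilon/\sqrt D .$$

*Proof (sketch).* Replacing each complex-weighted average by its expectation gives a real trajectory that converges to $\theta^*$. Near this trajectory, the remaining steps are holomorphic contractions. Lem. 1 then bounds the effect of each batch on every later index and on $g$. Complete proofs of both lemmas are in Appendix B. ∎

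### 3.2 Algorithm-2: Cross-Fitted-Correction

**Main Idea.** One Newton step on fresh data recovers the classical variance. The usual obstacle is the quadratic remainder of this step, which has size $d/n$. That remainder is a holomorphic function with a small Lipschitz constant, so Lem. 2 bounds it by $\tilde O(\sqrt D/n)$.

> **Algorithm 2: Cross-Fitted-Correction**
>
> 1. Split the data into equal folds $I_a$, $a\in\mathbb Z/4\mathbb Z$. Let $\bar h_a=\frac4n\sum_{i\in I_a}h_i$.
> 2. Run Alg. 1 on each fold $I_a$ to get $\theta^{(a)}$.
> 3. Set $\vartheta_a=\operatorname{Re}\theta^{(a+2)}$ and $\hat w_a=\bar h_{a+3}'(\vartheta_a)^{-\top}\nabla f(\vartheta_a)$.
> 4. Return $\hat f=\frac14\sum_a\operatorname{Re}\big[f(\theta^{(a+1)})-\hat w_a^\top\bar h_a(\theta^{(a+1)})\big]$.

For $f(\theta)=x^\top\theta$, the output is $x^\top\hat\theta$ for a single vector $\hat\theta$ that does not depend on $x$. The algorithm uses $O(nd^2)$ arithmetic operations and $O(n)$ function evaluations.

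**Theorem 3 (Efficient Inference in Nearly Linear Dimension).** *Assume (A1)–(A4) and (1). Let $f$ be admissible and put $w=J^{-\top}\nabla f(\theta^*)$. With probability at least $1-\delta$,*
$$\Big|\hat f-f(\theta^*)+\frac1n\sum_{i\le n}w^\top h_i(\theta^*)\Big|\le\frac{C\sqrt D\,\ell^2}{n}.\tag{3}$$

**Corollary 4 (Confidence Bounds).** *Under the same assumptions:*

*(a) For each fixed $x$, with probability at least $1-\delta$,*
$$|x^\top(\hat\theta-\theta^*)|\le C\|x\|_{\Sigma^{-1}}\sqrt{\ell/n}.$$

*(b) Take $\delta=1/n$ along a sequence of problems with $k,b,\kappa,M,r$ fixed. Suppose that $D\log^4n=o(n)$ and that $\sigma^2=\operatorname{Var}(w^\top h_\xi(\theta^*))$ stays bounded away from zero. Then*
$$\frac{\sqrt n\,(\hat f-f(\theta^*))}{\hat\sigma}\Rightarrow N(0,1),\qquad\text{where }\ \hat\sigma^2=\frac4n\sum_{i\in I_0}\big(\hat w_0^\top h_i(\vartheta_0)\big)^2 .$$

The quantity $\sigma^2$ is the sandwich variance that the Z-estimator attains in fixed dimension. As an example, let uniformly random pairs of $d+1$ items be compared, so that $D=O(d)$. If the fitted gaps are bounded, then polylogarithmically many comparisons per item give the bound in (a) for each fixed contrast, even when preferences are cyclic.

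Analyticity can be exchanged for more samples.

**Theorem 5 (Finite Smoothness).** *Let $\alpha\ge2$ be an integer. Replace (A4) by the assumption that the derivatives of $\psi_\xi$ of orders $0,\dots,\alpha$ are continuous and bounded by $M$ on $[-b-2,b+2]^k$. Suppose that*
$$n\ge C\max\{D\ell^3,\,(D\ell^2)^{\alpha/(\alpha-1)}\}.$$
*Then Alg. 2, run on a smoothed version of $\psi$, satisfies (3) with an additional term $C(D\ell^2/n)^{\alpha/2}$ on the right. The constants may depend on $\alpha$.*

These three results are proved in Appendix B.

## 4 Lower Bound for Estimation

The additional term in Thm. 5 cannot be removed. The same exponent is known for smooth functionals in Gaussian shift models [10]. Our proof uses the standard method of two priors with matching moments.

**Theorem 6 (Estimation Lower Bound).** *Fix an integer $\alpha\ge2$, and let the constants depend only on $\alpha$. Suppose that $d\ge2$, that $n\ge Cd\log d$, and that*
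$$\rho:=c\Big(\frac d{n\log d}\Big)^{\alpha/2}\ge n^{-1/2}.$$
*There exist an estimating function with $\alpha$ bounded derivatives and a linear admissible $f$ with the following property. Every estimator of $f(\theta^*)$ errs by at least $\rho$, with probability at least $1/3$, under some law satisfying (A1)–(A3) with $D=d$.*

Root-$n$ estimation is thus impossible for $d\log d\ll n\ll(d/\log d)^{\alpha/(\alpha-1)}$. The proof is in Appendix C.

## 5 Regret Analysis for General Subsetwise Preference Feedback

### 5.1 Regret Lower Bound

Without a model, the outcomes of comparisons with poor items can decide which good item has the highest fitted score. The learner must pay to observe those outcomes, whatever the subset size.

**Theorem 7 (Regret Lower Bound).** *Let $d\ge5$, $K\ge d$, $2\le q\le K$ and $T\ge d$. For every algorithm there is an instance on which $\mathbb ER_T\ge c\,d^{1/3}T^{2/3}$, with $c$ universal. The instance has $D\le2d$, $b=1$, $\|\theta^*\|\le1$ and items in the unit ball.*

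The proof is in Appendix D.

### 5.2 Algorithm and Regret Guarantee

**Main Ideas.** Put $\Lambda=\log(KT)$. Let $n$ be the least multiple of $4$ above $(D\Lambda)^{1/3}T^{2/3}+CD\Lambda^3$. For $n$ rounds, play the first $q$ items of $\mathcal S_t$. Compute $\hat\theta$ by Alg. 2 with $\delta=1/(KT)$. From then on, play $q$ copies of $\arg\max_{x\in\mathcal S_t}x^\top\hat\theta$.

**Theorem 8 (Regret Upper Bound).** *For every instance of Sec. 2.1 and every $T\ge2$,*
$$\mathbb ER_T\le C\min\big\{T,\ (D\Lambda)^{1/3}T^{2/3}+D\Lambda^3\big\}\le C'D^{1/3}T^{2/3}\log(KT),$$
*where $C$ and $C'$ depend only on $b$ and $q$.*

*Proof.* Each round costs at most $b$, so we may assume $n<T$. Then $\ell\le2\Lambda$ and (1) holds. The exploration data are i.i.d. as in Sec. 2.2.

A later list $(x_1,\dots,x_K)$ is independent of $\hat\theta$. Apply Cor. 4(a) to each $x_j-x_1$. With probability at least $1-1/T$, all these score differences are estimated within $C\sqrt{D\Lambda/n}$. Hence
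$$\mathbb ER_T\le bn+2CT\sqrt{D\Lambda/n}+b,$$
which gives the first bound. The second follows from $\min\{T,D\Lambda^3\}\le(D\Lambda^3)^{1/3}T^{2/3}$. ∎

## 6 Conclusion and Future Scopes

Dimension-free confidence bounds for fitted preference scores need neither a correct model nor more than nearly linearly many samples. The same holds for the general estimating equations of Sec. 2.2, and their smoothness determines the sample threshold.

Several questions remain. Our constants depend on the index bound $b$, and the constant in the regret upper bound also depends on $q$. The logarithmic powers are probably not sharp. It would also be useful to extend Alg. 1 to equations that are not monotone, since Lem. 1 itself needs no monotonicity.

# Supplementary

## A Standard Tools

Let $D,\lambda\ge1$, $d\le e^\lambda$ and $m\ge D\lambda$. In the next three statements, $C$ is universal.

**(T1) Matrix Bernstein [16].** Let $X_1,\dots,X_m$ be i.i.d. $d\times d$ matrices with $\|X_i\|\le D$ and $\|\mathbb EX_iX_i^*\|,\|\mathbb EX_i^*X_i\|\le2D$. With probability at least $1-e^{-2\lambda}$, their average is within $C\sqrt{D\lambda/m}$ of its mean.

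**(T2) Freedman [17].** Let $X_1,\dots,X_m$ be complex martingale differences with $|X_i|\le2\sqrt D$ and conditional second moments at most $1$. With probability at least $1-e^{-3\lambda}$, we have $\max_j|\frac1m\sum_{i\le j}X_i|\le C\sqrt{\lambda/m}$.

**(T3) Gaussian concentration [18].** With probability at least $1-e^{-3\lambda}$, a complex $1$-Lipschitz function of a standard Gaussian vector is within $C\sqrt\lambda$ of its mean.

Statement (T1) applies to $Z^\top H_\xi Z$ whenever $\|H_\xi\|\le1$, $\|Z\|^2\le D$ and $\|\mathbb EZ^\top Z\|\le2$. Also, for any average or expectation, Cauchy–Schwarz gives
$$\|\operatorname{avg}Z^\top H_\xi Z\|\le\|\operatorname{avg}Z^\top Z\|\sup\|H_\xi\|,\qquad \|\operatorname{avg}Z^\top y_\xi\|\le\|\operatorname{avg}Z^\top Z\|^{1/2}\sup\|y_\xi\|.\tag{4}$$

**Properties of the clip.** For real $s$, we have $|\chi(s)|\le b+1$ and $0\le\chi'(s)\le1$. For real $|s|\le b$ and a standard normal $G$,
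$$|\chi(s)-s|\le\mathbb E(\nu|G|-1)_+\le e^{-1/(2\nu^2)}=n^{-2}.$$
Finally, $\chi''(s)=\varphi_\nu(s+b+1)-\varphi_\nu(s-b-1)$. Hence $|\chi''|\le2/\nu$ and $|\chi'|\le3$ on the strip $|\operatorname{Im}s|\le\nu$.

## B Appendix for Sec. 3

We prove Lem. 2 and Thm. 3 with the equation in (A2) weakened to
$$\|\mathbb Eh_\xi(\theta^*)\|_{\Sigma^{-1}}\le n^{-1/2}.\tag{5}$$
This form is needed for Thm. 5. The constant $C_1$ is chosen first and $C_0$ afterwards.

### B.1 Proof of Lem. 1

Put $\tau=\sqrt{\lambda/m}$, $a=C_*\tau$ and $\bar v=\mathbb Ev_1$. Then $\|\bar v\|\le1$ and $\sqrt D/m\le\tau$. Define
$$X_j=\frac1m\Big(\sum_{i\le j}\zeta_iv_i+\sum_{i>j}\zeta_i\bar v\Big)-\bar v,\qquad Y_j=X_j-\frac{\zeta_jv_j}m=X_{j-1}-\frac{\zeta_j\bar v}m .$$
We must show that $X_m\in U$. Let $\mathbb E_\zeta$ average over the weights only, and set
$$\mu_j(F)=\mathbb E_\zeta F(X_j),\qquad \gamma_j(F)=\mathbb E_\zeta\big[\nabla F(Y_j)\mathbf 1(Y_j\in U)\big].$$
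Here $\nabla F$ is the complex gradient. The vector $\gamma_j(F)$ has norm at most $1$ and depends only on $v_1,\dots,v_{j-1}$.

**A good event for the data.** Apply (T1) to $v_iv_i^*$, and apply (T2) for each $F$. With probability at least $1-2e^{-2\lambda}$,
$$\Big\|\frac1m\sum_iv_iv_i^*\Big\|\le C,\qquad \max_{F,j}\Big|\frac1m\sum_{i\le j}\gamma_i(F)^\top(v_i-\bar v)\Big|\le C'\tau .\tag{6}$$
Fix data satisfying (6).

**Concentration over the weights.** The density of $\phi$ is at least $1/(4\pi)$. By the quantile transform, $\zeta$ is therefore a Lipschitz function of a standard normal variable, with a universal constant. The matrix with columns $v_1,\dots,v_j,\bar v,\dots,\bar v$ has norm $O(\sqrt m)$. Thus $F(X_j)$ is an $O(m^{-1/2})$-Lipschitz function of a standard Gaussian vector. After enlarging the universal constant $C'$, (T3) gives, for each $j$,
$$\Pr\nolimits_\zeta\Big(\max_F|F(X_j)-\mu_j(F)|>C'\tau\Big)\le e^{-2\lambda}.\tag{7}$$
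Set $C_*=2(C'+14)$.

**The conditional means stay small.** We show by induction that $\max_F|\mu_j(F)|\le a/2$. For $j=0$,
$$|\mu_0(F)|\le\mathbb E\Big|\frac1m\sum_i\zeta_i-1\Big|\le4\tau .$$
Suppose the claim holds for all indices below $j$. Let $E_j$ be the event $\max_F|F(Y_j)|<a-4\tau$, which does not involve $\zeta_j$. Since $\|Y_j-X_{j-1}\|\le4\tau$, inequality (7) at index $j-1$ shows that $E_j$ fails with $\zeta$-probability at most $e^{-2\lambda}$.

On $E_j$, the closed ball of radius $4\tau$ around $Y_j$ lies in $U$. We can then apply (2) to $\zeta\mapsto F(Y_j+\zeta v_j/m)$ and to $\zeta\mapsto F(Y_j+\zeta\bar v/m)$. This gives the exact identity
$$\mathbb E_{\zeta_j}\big[F(X_j)-F(X_{j-1})\big]=\mathbf 1(Y_j\in U)\,\nabla F(Y_j)^\top(v_j-\bar v)/m .$$
Off $E_j$, the two sides are at most $8\tau$ and $2\tau$ in modulus. Therefore
$$\big|\mu_j(F)-\mu_{j-1}(F)-\gamma_j(F)^\top(v_j-\bar v)/m\big|\le10\tau e^{-2\lambda}\le10\tau/m .$$
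The same estimate holds at every earlier index. Summing and using (6), we get $|\mu_j(F)|\le(4+C'+10)\tau=a/2$. This completes the induction.

Finally, (7) with $j=m$ gives $\max_F|F(X_m)|\le a/2+C'\tau<a$, except with probability $e^{-2\lambda}$. ∎

### B.2 Proof of Lem. 2

**Step 1: Reduction to a finite population.** Draw $N=\lceil e^{4\ell}\rceil$ independent copies of $\xi$. Then sample the input of Alg. 1 uniformly from these copies, with replacement. The sampled indices are distinct except with probability $n^2/N$. Given that they are distinct, the input has its original law.

Let $\varepsilon_0$ be a small constant multiple of $\kappa_1$. The population averages of $Z^\top Z$ and of $h_\xi(\theta^*)$ have mean squared errors at most $kD^2/N$ and $M^2D/N$. By Chebyshev's inequality, except with probability $Cn^2/N\le Ce^{-2\ell}$, the population satisfies
$$\|\mathbb EZ^\top Z-I\|\le\varepsilon_0,\qquad \|\mathbb Eh_\xi(\theta^*)\|\le2n^{-1/2}.$$
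Here, and for the rest of this proof, $\mathbb E$ is the average over a fixed such population. Let $\mathcal Z'$ consist of $\mathcal Z$ and all rows of its $N$ matrices $Z$.

**Step 2: A real reference trajectory.** Define
$$\Phi_j(\theta)=\theta-V^{-1}\Big[\frac1m\sum_{i\in A_j}Z_i^\top\big(Z_i\theta-\chi(Z_i\theta)\big)+\eta\,\mathbb EZ^\top\psi_\xi\big(\chi(Z\theta)\big)\Big].$$
Set $\bar\theta_0=0$ and $\bar\theta_j=\Phi_j(\bar\theta_{j-1})$. The point $\bar\theta_j$ is real and depends only on $A_0,\dots,A_j$.

By (A3) and (A4), on $Q$ we have
$$\|I-\eta\psi_\xi'\|\le(1-2\eta\kappa+\eta^2M^2)^{1/2}\le1-\kappa_1 .$$
Consider $\Phi_j'(\theta)$ at a real $\theta$. Replace the batch average by its expectation, and then replace $V$ and $\mathbb EZ^\top Z$ by $I$. The result is
$$\mathbb E\,Z^\top\big(I-\eta\psi_\xi'(\chi(Z\theta))\big)\operatorname{diag}\big(\chi'(Z\theta)\big)Z .$$
By (4), its norm is at most $(1-\kappa_1)(1+\varepsilon_0)$.

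We have $m\ge cn/\ell$, so $D\ell/m$ is small by (1). Also, $A_j$ is independent of $\bar\theta_{j-1}$. Thus (T1) shows that the replacements change the matrix by $O(\varepsilon_0)$. This applies at $\theta=\bar\theta_{j-1}$, and also to the average of the Jacobian over the segment from $\theta^*$ to $\bar\theta_{j-1}$. Except with probability $CLe^{-2\ell}$, the following therefore hold for all $j$:
$$\|V^{-1}\|\le2,\qquad \Big\|\frac1m\sum_{i\in A_j}Z_i^\top Z_i\Big\|\le2,\qquad \|\Phi_j'(\bar\theta_{j-1})\|\le1-\frac{\kappa_1}2,$$
$$\|\bar\theta_j-\Phi_j(\theta^*)\|\le(1-\kappa_1/2)\,\|\bar\theta_{j-1}-\theta^*\| .$$
Fix batches $A_0,\dots,A_L$ with these properties.

The bound $|\chi(s)-s|\le n^{-2}$ on $[-b,b]$, together with (4) and Step 1, gives $\|\Phi_j(\theta^*)-\theta^*\|\le Cn^{-1/2}$. Moreover, $\|\theta^*\|\le b\sqrt k$ and $(1-\kappa_1/2)^L\le n^{-1/2}$. For $C_1$ large enough, it follows that
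$$\|\bar\theta_L-\theta^*\|\le Cn^{-1/2}\le\epsilon/(4\sqrt D).\tag{8}$$

**Step 3: Local contractions.** Let $W=\{u\in\mathbb C^d:\max_{z\in\mathcal Z'}|z^\top u|<2\epsilon\}$, which is convex. By (1), for $C_0$ large we have $6\epsilon<r$, and $\epsilon/\nu$ is as small a constant as we wish.

For $u\in\overline W$, each index $Z(\bar\theta_{j-1}+u)$ is coordinatewise within $2\epsilon$ of the real point $Z\bar\theta_{j-1}$. Its image under $\chi$ therefore lies in $Q_r$. On this region the second derivatives of $\chi$ and of $\psi_\xi\circ\chi$ are at most $C/\nu$. By (4),
$$\|\Phi_j'(\bar\theta_{j-1}+u)\|\le1-\kappa_1/2+C\epsilon/\nu\le\varrho:=1-\kappa_1/4 .$$
Let $\Pi$ be the Euclidean projection onto $\overline W$, and define
$$G_j(u)=\Phi_j(\bar\theta_{j-1}+\Pi u)-\bar\theta_j .$$
Then $G_j(0)=0$, and $G_j$ is $\varrho$-Lipschitz on $\mathbb C^d$ and holomorphic on $W$. Write $G_{j,t}=G_t\circ\dots\circ G_{j+1}$, with $G_{j,j}$ the identity.

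**Step 4: Induction over the batches.** A *test* is a pair $(t,p)$ of one of two kinds:

- $0\le t\le L$ and $p(u)=z^\top u/\sqrt D$ for some $z\in\mathcal Z'$;
- $t=L$ and $p(u)=g(u+\bar\theta_L-\theta^*)-g(\bar\theta_L-\theta^*)$.

Each $p$ is $1$-Lipschitz and vanishes at $0$. There are at most $e^{7\ell}$ tests. Put $a=3C_*\sqrt{7\ell/m}$. Since $m\ge cn/\ell$, we can choose $C_1$ so that $a/(1-\varrho)\le\epsilon/(4\sqrt D)$.

Let $u_j=\theta_j-\bar\theta_j$. We claim that, except with probability $3je^{-2\ell}$, every test with $t\ge j$ satisfies
$$|p(G_{j,t}(u_j))|\le a\sum_{i=1}^j\varrho^{\,t-i}\le\frac{\epsilon}{4\sqrt D}.\tag{9}$$
This holds for $j=0$, since $u_0=0$.

Assume (9) for $j-1$, and condition on the earlier complex batches and their weights. The tests with $t=j-1$ show that $u_{j-1}\in W$. So step $j$ is well defined, and
$$u_j=G_j(u_{j-1})+\Delta,\qquad \Delta=\frac1m\sum_{i\in A_j'}\zeta_iv_i-\mathbb Ev,\qquad v_i=-\eta V^{-1}Z_i^\top\psi_i\big(\chi(Z_i\theta_{j-1})\big).$$
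The $v_i$ are conditionally i.i.d. Since $\eta M\le1$, they satisfy $\|v_i\|^2\le9D$ and $\mathbb Ev_iv_i^*\preceq9I$.

For each test with $t\ge j$, define
$$F(y)=\varrho^{\,j-t}\Big[p\big(G_{j,t}(G_j(u_{j-1})+y)\big)-p\big(G_{j-1,t}(u_{j-1})\big)\Big].$$
These functions are $1$-Lipschitz and vanish at $0$.

We check that they are holomorphic on the open set $\{y:\max_F|F(y)|<a\}$. Take $y$ in this set and any $t\ge j$. By the induction hypothesis and the tests of the first kind, the point $G_{j,t}(G_j(u_{j-1})+y)$ has inner product at most $\epsilon/4$ in modulus with every $z\in\mathcal Z'$. Each intermediate point thus lies in $W$, where the next map is holomorphic. By (8), the last point, shifted by $\bar\theta_L-\theta^*$, lies where $g$ is holomorphic.

Now apply Lem. 1 with $\lambda=7\ell$ to the vectors $v_i/3$ and the functions $y\mapsto F(3y)/3$. It gives $\max_F|F(\Delta)|<a$, except with probability $3e^{-2\ell}$. This proves (9) for $j$.

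The lemma follows from (9) with $j=t=L$, combined with (8). ∎

### B.3 Proof of Thm. 3

Take $\Sigma=I$ and fix a fold index $a$. Let $\mathcal Z$ consist of the rows of $Z_i$ for $i\in I_a\cup I_{a+3}$, together with $\sqrt D\,e_1,\dots,\sqrt D\,e_d$. Put
$$W_0=\{u\in\mathbb C^d:\max_{z\in\mathcal Z}|z^\top u|\le2\epsilon\}.$$
Since $d\le kD$, every $u\in W_0$ has $\|u\|\le2\sqrt k\,\epsilon\le1/2$.

**Derivative bounds.** Apply (T1) on folds $a$ and $a+3$. On each, the empirical average of $Z^\top Z$ has norm at most $2$, and the empirical Jacobian at $\theta^*$ is within $C\epsilon$ of $J$. Combine this with (A4), with (4), and with Cauchy's estimate for $\nabla f$. For all $u\in W_0$ we get
$$\|\bar h_a'(\theta^*+u)-J\|+\|\bar h_{a+3}'(\theta^*+u)-J\|+\|\nabla f(\theta^*+u)-\nabla f(\theta^*)\|\le C\epsilon .\tag{10}$$

Fold $a+2$ is independent of $\mathcal Z$, so Lem. 2 gives $\vartheta_a-\theta^*\in W_0$. By (A3), $\|J^{-1}\|\le1/\kappa$. Since $\epsilon$ is small, (10) yields
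$$\|\hat w_a-w\|\le C\epsilon .\tag{11}$$

**The nonlinear remainder.** On $W_0$, define
$$g(u)=f(\theta^*+u)-f(\theta^*)-\hat w_a^\top\big[\bar h_a(\theta^*+u)-\bar h_a(\theta^*)\big].$$
We have $\nabla f(\theta^*)=J^\top w$. So (10) and (11) give $\|\nabla g\|\le C\epsilon$ on the convex set $W_0$. Extend $g$ to $\mathbb C^d$ by composing it with the projection onto $W_0$. The extension is $C\epsilon$-Lipschitz, is holomorphic in the interior of $W_0$, and is independent of $\theta^{(a+1)}$.

Apply Lem. 2 to fold $a+1$ and the function $g/(C\epsilon)$, conditionally on the other folds. It gives $\theta^{(a+1)}-\theta^*\in W_0$ and
$$|g(\theta^{(a+1)}-\theta^*)|\le C\epsilon^2/\sqrt D\le C\sqrt D\,\ell^2/n .$$

**The linear term.** The vector $\hat w_a$ is independent of fold $a$. By (T2), (5) and (11),
$$|(\hat w_a-w)^\top\bar h_a(\theta^*)|\le C\epsilon\sqrt{\ell/n}\le C\sqrt D\,\ell^2/n .$$

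The $a$-th summand in Alg. 2 equals
$$f(\theta^*)-\hat w_a^\top\bar h_a(\theta^*)+\operatorname{Re}g(\theta^{(a+1)}-\theta^*).$$
Averaging over $a$ proves (3). The total failure probability is at most $CLe^{-2\ell}$, which is below $\delta/2$ for $C_0$ large. ∎

### B.4 Proof of Cor. 4

The variables $w^\top h_i(\theta^*)$ are centered, have variance at most $C$, and are bounded by $C\sqrt D$. By (T2), their average is at most $C\sqrt{\ell/n}$. By (1), so is the remainder in (3). This proves (a).

For (b), the remainder is $o(n^{-1/2})$. Lindeberg's condition holds because $D=o(n)$ and $\sigma$ is bounded below. It remains to show that $\hat\sigma$ is consistent.

On the events of B.3, the empirical root mean square over $I_0$ of $\hat w_0^\top h_i(\vartheta_0)-w^\top h_i(\theta^*)$ is at most $C\epsilon$, which tends to $0$. The empirical average of $(w^\top h_i(\theta^*))^2$ has mean $\sigma^2$ and variance at most $CD/n$. Hence $\hat\sigma/\sigma\to1$ in probability. ∎

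### B.5 Proof of Thm. 5

Multiply $\psi_\xi$ by a fixed smooth cutoff that equals $1$ near $Q$ and is supported inside $(-b-2,b+2)^k$. Call the result $\tilde\psi_\xi$. Let $\Gamma$ be a polynomial times the standard Gaussian density on $\mathbb R^k$, with integral $1$ and vanishing moments of orders $1,\dots,\alpha-1$. Set
$$\psi^r_\xi(s)=r^{-k}\int\tilde\psi_\xi(t)\,\Gamma\big((s-t)/r\big)\,dt .$$

This function is entire. Its derivatives of order at most $2$ can be moved onto $\tilde\psi_\xi$, and $\sup_{\|y\|_\infty\le1}\|\Gamma(\cdot+\mathrm iy)\|_{L^1}$ is finite. So (A4) holds with a bound $M'$ that does not depend on $r$. On $Q$, Taylor's theorem gives
$$\|\psi^r_\xi-\psi_\xi\|\le Cr^\alpha,\qquad \|(\psi^r_\xi)'-\psi_\xi'\|\le Cr .$$

Let $C_0$ be the constant of Thm. 3 for $(k,b,\kappa/2,M')$, and take $r=\ell\sqrt{2C_0D/n}$. The assumed sample size makes $r$ small. It thus ensures (A3) with $\kappa/2$, and it ensures (1). By (4), it also ensures (5), because $Cr^\alpha\le n^{-1/2}$. Hence (3) holds for the smoothed quantities $h^r$ and $w^r$.

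Finally, take $\Sigma=I$ and let bars denote full-sample averages at $\theta^*$. We have $\|w^r-w\|\le Cr$. By (T1), (T2) and (4),
$$|(w^r)^\top\bar h^r-w^\top\bar h|\le|(w^r-w)^\top\bar h|+|(w^r)^\top(\bar h^r-\bar h)|\le Cr\sqrt{\ell/n}+Cr^\alpha .$$
These two terms are within the stated bound. ∎

## C Appendix for Sec. 4: Proof of Thm. 6

**The problem.** Put $H=\lceil\log_2(10d)\rceil$, $t=\lceil2n/d\rceil$ and $\omega=1/(4\sqrt{Ht})$. For $C$ large, $t\ge H$, and so $H\omega\le1/4$.

An observation consists of a uniform index $i\in[d]$ and a label $y\sim\operatorname{Ber}(p_i)$. Set $Z=e_i^\top$ and $\psi(s)=\mu(s)-y$, where
$$\mu^{-1}(p)=p+\beta\cos\big(\pi(p-\tfrac12)/\omega\big),\qquad \beta=\tfrac12(\omega/\pi)^\alpha .$$
The derivatives of the cosine term of orders $1,\dots,\alpha$ are at most $1/2$ in absolute value. Hence $\mu'\ge2/3$, and the derivatives of $\mu$ up to order $\alpha$ are bounded on $[-3,3]$ in terms of $\alpha$ alone.

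For $p_i\in[1/2,3/4]$, the assumptions hold with $\theta_i^*=\mu^{-1}(p_i)$, $b=1$, $\Sigma=I/d$ and $D=d$. The functional $f(\theta)=\frac1d\sum_i\theta_i$ is admissible. Choose $c$ so that $\rho\le\beta/2$.

**Two priors.** Draw the $p_i$ independently, with $p_i=\frac12+j\omega$ having probability $2^{1-H}\binom Hj$. The first prior uses the even $j\in\{0,\dots,H\}$, and the second uses the odd $j$. Then
$$f(\theta^*)=\frac1d\sum_ip_i\pm\beta,$$
with the sign determined by the prior.

Since $H\ge3$, both priors give $j$ mean $H/2$ and variance $H/4$. So $\frac1d\sum_ip_i$ has the same mean $\bar p$ under both, and its variance is $\omega^2H/(4d)\le1/(128n)$. As $\beta/2\ge n^{-1/2}$, it lies within $\beta/2$ of $\bar p$ except with probability $1/128$.

**The data cannot separate the priors.** Let $P_p$ be the law of $t$ independent $\operatorname{Ber}(p)$ labels. The ratio $\partial_p^HP_p/P_p$ equals $H!$ times the $H$-th elementary symmetric polynomial in the scores $(y_l-p)/(p(1-p))$. Its monomials are orthogonal. For $p\in[1/2,3/4]$, it follows that
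$$\|\partial_p^HP_p\|_1\le H!\binom tH^{1/2}(16/3)^{H/2}\le(16Ht/3)^{H/2}\le\omega^{-H}.$$
The difference between the two mixtures of $P_p$ is $2^{1-H}$ times an $H$-th finite difference with step $\omega$. Their total variation distance is therefore at most $2^{-H}$. The same bound holds for fewer than $t$ labels.

By Chernoff's bound, no index is sampled more than $t$ times, except with probability $0.1$. So the two laws of the full data are within $0.1+d2^{-H}\le0.2$ in total variation. The two error probabilities of any test thus sum to at least $0.8$.

Suppose some estimator had error below $\rho$ with probability above $2/3$ under every law. Comparing it with $\bar p$ would give a test whose errors sum to at most $2(1/3+1/128)<0.8$. This is a contradiction. ∎

## D Appendix for Sec. 5: Proof of Thm. 7

All constants in this section are universal.

**Items.** The *good* items are $0,e_1,\dots,e_{d-1}$, each with probability $p=1/(2d)$. The *bad* item is $e_d$, with probability $1/2$. The matrix $B$ is twice the covariance of a random item $x_1$. For distinct items $x,y$ and any real $u$,
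$$(u^\top(x-y))^2\le\frac2p\operatorname{Var}(u^\top x_1)=2d\,u^\top Bu .$$
So $D=2d$ is a valid leverage bound.

Let $\Delta=c_0(d/T)^{1/3}$ for a small constant $c_0$. Put $\theta^0=-e_d/2$ and $\theta^i=\theta^0+\Delta e_i$ for $1\le i<d$.

**Choice rules.** Let $N_x(X)$ count the copies of $x$ in the tuple $X$. Let $\mathrm{PL}_i(x\mid X)$ be the PL probability, under $\theta^i$, that a copy of $x$ wins. Let $\mathcal A$ be the set of tuples with at least $q/2$ bad entries. For each good $x$, define
$$P_i(x\mid X)=\mathrm{PL}_0(x\mid X)+\lambda_{i,x}\frac{N_x(X)}q\mathbf 1(X\in\mathcal A),\qquad \lambda_{i,x}=\frac{\mathbb E[\mathrm{PL}_i(x\mid X)-\mathrm{PL}_0(x\mid X)]}{\mathbb E[q^{-1}N_x(X)\mathbf 1(X\in\mathcal A)]}.$$
The expectations are over i.i.d. tuples. The bad item receives the remaining probability, and copies of an item share its probability equally.

The denominator equals $p\Pr(\operatorname{Bin}(q-1,\frac12)\ge q/2)$, which is at least $p/4$. From the PL formula, $|\mathrm{PL}_i(x\mid X)-\mathrm{PL}_0(x\mid X)|$ is at most $C\Delta N_x/q$ when $x=e_i$. For other good $x$, it is at most $C\Delta N_xN_{e_i}/q^2$. Taking expectations gives
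$$|\lambda_{i,e_i}|\le C\Delta,\qquad |\lambda_{i,x}|\le C\Delta/d\quad(x\ne e_i).$$

Under $\mathrm{PL}_0$, a good item $x$ wins with probability at least $N_x/q$. On $\mathcal A$, the bad item wins with probability at least $1/3$. For small $c_0$, each $P_i$ is therefore a valid choice rule with $P_i\ge\frac12P_0$, and $P_0=\mathrm{PL}_0$.

By the choice of $\lambda_{i,x}$, every item has the same overall winning probability under $P_i$ as under $\mathrm{PL}_i$. The objective defining $\theta^*$ depends on the choice rule only through $\mathbb Ex_o$. Hence the fitted parameter of $P_i$ is exactly $\theta^i$.

**Information.** Call $X$ *informative* if it lies in $\mathcal A$ and contains a good item. On all other tuples, the rules $P_i$ coincide. On an informative tuple, bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\big(P_0(\cdot\mid X)\,\|\,P_i(\cdot\mid X)\big)\le C\Delta^2\big(N_{e_i}(X)/q+d^{-2}\big).$$
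The sum of these bounds over $i$ is at most $C\Delta^2$.

Let $\mathbb P_i$ be the law of the whole interaction on instance $i$, and let $R^i$ be the expected regret there. On instance $0$, each informative play costs at least $1/4$. The chain rule therefore yields
$$\sum_{i=1}^{d-1}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le C\Delta^2R^0 .$$

**Regret.** On instance $i\ge1$, round $t$ costs at least $\Delta\big(\mathbf 1(e_i\in\mathcal S_t)-N_{e_i}(X_t)/q\big)$. Since $K\ge d$, we have $\Pr(e_i\in\mathcal S_t)\ge1-e^{-1/2}>0.39$. Pinsker's and Jensen's inequalities now give
$$\frac1{d-1}\sum_{i=1}^{d-1}R^i\ge\Delta T\Big(0.39-\frac1{d-1}-C\Delta\sqrt{R^0/d}\Big).$$

If $R^0\ge d^{1/3}T^{2/3}$, instance $0$ proves the theorem. Otherwise $\Delta\sqrt{R^0/d}\le c_0$. For $d\ge5$ and $c_0$ small, the bracket is then at least $0.1$. Some instance therefore has $R^i\ge0.1\,c_0\,d^{1/3}T^{2/3}$. ∎
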